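# From Weak to Strong Compatibility over Time: Optimal Revision Bounds for Euclidean Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation has a location and a strength, which is its distance from the instance. Because the location can jump, Xu and Wu proposed to measure robustness through the strength. They asked what can be guaranteed, as the training set grows, for merely continuous or algebraic decision boundaries. No uniform sample size suffices for such boundaries. We show that the number of times an explanation is revised can nevertheless be bounded, and we determine its optimal order. Our results concern nearest counterfactuals for the Euclidean distance on $[0,1]^K$.

First, along any sequence of classifiers, the mean variation of the squared strength controls the mean number of jumps of the location, for a uniformly distributed instance. Second, every learning algorithm can be converted into an improper one under which, with high probability, this instance's counterfactual makes $O(K^2/\lambda^2)$ jumps of size $\lambda$ on average over an infinite i.i.d. data stream. This holds for every data distribution. For fixed $K$ it costs a constant factor in sample size and $\tilde O(T^{-1/2})$ in risk. If the distribution determines the Bayes decision regions, the explanations also converge to those of the Bayes classifier. Third, for $K\ge3$ and $\lambda<1/2$, no learner with consistent strengths can improve the order $K^2/\lambda^2$, even on noiseless boundaries that are both continuous and algebraic.

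## 1 Introduction

Automated decisions are increasingly delivered together with an explanation. The models behind them are retrained as data arrive, and each retraining may change the explanation. A person who needs months to act on a piece of advice has an interest in how often it will be replaced.

**Counterfactual Explanation.** A counterfactual explanation of an instance $x$ is a closest point at which the decision changes [Wachter et al., 2017]. When two parts of the decision boundary are almost equally close to $x$, a small perturbation can move this point a long way [Laugel et al., 2019]. Its distance from $x$, the *explanatory strength*, hardly changes.

**Robust Compatibility.** Xu and Wu [2024] accordingly distinguished two kinds of compatibility between a learning algorithm (LA) and a counterfactual explanation generation algorithm (CEGA). Strong robust compatibility (SRC) compares the counterfactuals of nearby instances. Weak robust compatibility (WRC) compares only their strengths.

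With a growing data set in mind, they asked when the WRC of the current model is close to that of the Bayes classifier. They gave a sufficient condition for smooth boundaries under low noise, and left continuous and algebraic boundaries open.

For those boundaries, a region too small to have been sampled may later change almost every explanation. One therefore cannot promise *when* explanations will settle (Section 5.1). We ask whether one can promise *how often* they will change before settling on the right answer.

**Contributions.** We work with the Euclidean distance on $[0,1]^K$. Averages are over a uniform instance unless stated otherwise.

- Geometrically, we show that weak compatibility over time implies strong compatibility over time, on average, for arbitrary classifiers. The mean squared change of the counterfactual is at most $K+1$ times the mean absolute change of the squared strength, and this constant is sharp. A corresponding inequality bounds the number of jumps along a whole sequence (Theorem 1).
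- Algorithmically, we convert any LA into one that, with high probability, makes $O(K^2/\lambda^2)$ revisions of size $\lambda$ on average, under every data distribution. For fixed $K$, risk bounds are preserved up to a constant factor in sample size and a nearly parametric additive term. The explanations, and their WRC and SRC, converge to the Bayes values whenever the Bayes regions are determined (Theorem 2).
- Statistically, we prove a matching lower bound for all learners with consistent strengths, when $K\ge3$ and $\lambda<1/2$ (Theorem 3).

## 2 Related works

Upadhyay et al. [2021], Hamman et al. [2023] and Duell and Fan [2026] construct counterfactuals that stay valid under a suitably limited change of model. Ferrario and Loi [2022] study the invalidation of explanations by retraining, and Kostrzewa et al. [2026] maintain counterfactuals on drifting streams. We know of no earlier bound on the number of revisions that is independent of the number of updates and holds for all data distributions.

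The closest geometric result is due to Chazal, Cohen-Steiner and Mérigot [2007]. They bound the $L^1$ distance between two nearest-point maps by a multiple of the square root of the Hausdorff distance between the sets. We borrow their use of a convex potential and of averaging over lines. Delalande and Mérigot [2023] bound the $L^2$ distance between gradients of convex functions by a multiple of the cube root of the $L^2$ distance between the functions. Both results compare two objects. Theorem 1(a) needs only an $L^1$ distance and is linear in it. Theorem 1(b) treats whole sequences, with comparison times that may depend on the instance.

Our jump inequality is modelled on those for martingales [Doob, 1953; Lépingle, 1976]. Bounding fluctuations where no convergence rate exists is a familiar idea in ergodic theory [Jones et al., 1998]. The proof uses the link between truncated variation and interval crossings [Łochowski, 2017]. Stabilizing a minimizer by one fixed random perturbation goes back at least to Kalai and Vempala [2005].

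Universal consistency in risk [Stone, 1977] does not imply convergence of explanations, which depends on the Hausdorff error. Hausdorff rates for level sets are known under regularity conditions on the function and the set [Singh et al., 2009; Jiang, 2019]. Our consistency argument uses repeated tests, in the spirit of Dembo and Peres [1994]. Pestov [2022] and Bousquet et al. [2022] control a different feature of the learning trajectory, monotonicity of the risk. The latter do so by a black-box conversion.

## 3 Preliminaries

### 3.1 Learning Theory

Let $\mathcal X=[0,1]^K$. A classifier is a Borel map $h:\mathcal X\to\{-1,1\}$. A distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$ has marginal $\mu$ and regression function $\eta(x)=\Pr(Y=1\mid x)$. Let $\nu$ be the signed measure $(2\eta-1)\mu$. The risk is
$$R(h)=\tfrac12-\tfrac12\int h\,d\nu .$$
Changing the label of a set $B$ from $\sigma$ to $-\sigma$ therefore changes the risk by $\sigma\nu(B)$. We write $\mathcal E(h)$ for the excess of $R(h)$ over the Bayes risk.

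The first $T$ examples of an infinite i.i.d. stream form $D_T$. An LA maps $D_T$ measurably to a classifier $h_T$, and may be randomized.

### 3.2 Counterfactual Explanations

For a label $\sigma$, let $S^\sigma(h)$ be the closure of $\{h=\sigma\}$. With the convention $\operatorname{dist}(x,\emptyset)=\sqrt K$, put
$$s_h^\sigma(x)=\operatorname{dist}(x,S^\sigma(h)),\qquad s_h=s_h^++s_h^- .$$
At each $x$ one of the two summands vanishes. For nonconstant $h$, the counterfactual $\mathcal C(h,x)$ is a point of $S^{-h(x)}(h)$ nearest to $x$, and $s_h(x)$ is its strength.

Since $\mathcal X$ is convex, $\mathcal C(h,x)$ is equivalently a nearest point of the boundary $\Gamma(h)=S^+(h)\cap S^-(h)$. It is unique for Lebesgue-almost every $x$.

Fix $r>0$ and a positive weight $\varphi$ with $I=\int_{B(0,r)}\varphi(|v|)\,dv<\infty$. The quantities of Xu and Wu are
$$\mathrm{WRC}_x(h)=\int_{\mathcal X\cap B(x,r)}|s_h(x)-s_h(y)|\,\varphi(|x-y|)\,dy,$$
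$$\mathrm{SRC}_x(h)=\int_{\mathcal X\cap B(x,r)}|\mathcal C(h,x)-\mathcal C(h,y)|\,\varphi(|x-y|)\,dy .$$
Throughout, $\mathbb E_x$ denotes the uniform average over $\mathcal X$.

## 4 Compatibility over Time and a Compatible Learner

### 4.1 Defining the Revisions of an Explanation

WRC and SRC compare two instances under one classifier. Their analogues over time follow one instance through a finite or infinite sequence of classifiers $(h_t)$.

**Definition 1 (Weak revision).** For $i=1,2$, let
$$V_i(x)=\sum_t\big|s_{h_{t+1}}(x)^i-s_{h_t}(x)^i\big| .$$
Note that $V_2\le2\sqrt K\,V_1$.

**Definition 2 (Strong revision).** For $\lambda>0$, let $N_\lambda(x)$ be the supremum of the integers $n$ for which there are times $t_1<t_1'\le t_2<t_2'\le\dots\le t_n<t_n'$ with
$$|\mathcal C(h_{t_i'},x)-\mathcal C(h_{t_i},x)|\ge\lambda\qquad(1\le i\le n).$$
Times at which the classifier is constant are skipped.

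**Comparison of Two Definitions.** The times in Definition 2 may depend on $x$ and need not be consecutive, so gradual drift is counted too.

For an individual instance, $V_1$ does not control $N_\lambda$. Suppose two pieces of boundary on opposite sides of $x$ take turns to become the closer one, by summable steps. Then $V_1(x)$ can be arbitrarily small while $N_\lambda(x)=\infty$.

### 4.2 Making a Learning Algorithm Compatible

Our learner follows a given LA only inside boxes where held-out data show that both labels are needed. Every other box has a default label, which changes only on evidence.

A *schedule* is a sequence of nonnegative integers with $q_j\le q_{j+1}\le q_j+1$. Let $\mathcal P_j$ be the partition of $\mathcal X$ into $2^{q_j}$ boxes obtained by $q_j$ rounds of halving, cycling through the coordinates. These boxes have diameter $d_j\le2\sqrt K\,2^{-q_j/K}$. We use two schedules:
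$$\text{fine: } q_j=\lceil2K\log_2(j+32K)\rceil,\qquad \text{coarse: } q_j=\lfloor2cj\rfloor\quad(0<c\le\tfrac12).$$
Given $\delta\in(0,1)$, put
$$n_j=4^j,\qquad v_j=q_0+3j+10+\ln(1/\delta),\qquad \tau_j=100\sqrt{v_j/n_j}.$$

**Algorithm 1.** The input is an LA $L$, a schedule and $\delta$. Stage $j=0,1,\dots$ runs as follows.

1. **Train.** Let $g_j=L(D_{n_j})$. Let $\hat\mu,\hat\nu$ be the empirical versions of $\mu,\nu$ on examples $n_j+1,\dots,2n_j$.
2. **Mark.** The *test sets* of $Q\in\mathcal P_j$ are $Q$ and the sets $Q\cap\{g_i=\pm1\}$ for $i\le j$. A test set $B$ is a *$\sigma$-witness* if $\sigma\hat\nu(B)>\tau_j\sqrt{\hat\mu(B)}$. A box with a $\sigma$-witness receives the mark $\sigma$. Let $M_j^\sigma$ be the union of these boxes.
3. **Find the resolution.** Let $k_j$ be the largest $k\le j$ such that every box of $\mathcal P_k$ contains a marked box of $\mathcal P_j$. If there is none, put $k_j=-1$.
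4. **Set defaults.** Each $Q\in\mathcal P_j$ inherits the default label $\ell$ of the box of $\mathcal P_{j-1}$ containing it, with $\ell=-1$ at stage $0$. If $Q$ is marked, its *reference box* is $Q$. If $Q$ is unmarked and $k_j\ge0$, its reference box is the box of $\mathcal P_{k_j}$ containing it. Put $\ell_j(Q)=-\ell$ if the reference box exists and misses $M_j^\ell$. Otherwise put $\ell_j(Q)=\ell$.
5. **Label.** Let $\bar h_j$ equal $g_j$ on boxes with both marks, and $\ell_j(Q)$ on every other box $Q$.
6. **Repair.** If $\bar h_j\equiv\sigma$ on a box with both marks, relabel a $(-\sigma)$-witness in it as $-\sigma$. If that witness is the whole box, then also relabel a $\sigma$-witness as $\sigma$. Call the result $\hat h_j$.

The output is $h_T=\hat h_j$ for $2n_j\le T<2n_{j+1}$, and $h_1\equiv-1$.

## 5 Optimal Revision Bounds

### 5.1 From Sample Size to Number of Revisions

**Motivation.** PAC WRC-approximability, read uniformly over targets, asks for a sample size after which $W(h_T)=\mathbb E_x\mathrm{WRC}_x(h_T)$ is close to $W(h^*)$. This fails for both kinds of boundary, even with uniform instances and noiseless labels.

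For algebraic boundaries, take the classifiers that are positive on $\{(x_1-b)^2<t^2\}$, for $b=0$ and $b=\frac12$. As $t\to0$, both label a sample of any fixed size entirely negative, with probability tending to one. Their strengths tend uniformly to $|x_1-b|$. The two limits of $W$ differ, since
$$\big||x_1-\tfrac12|-|y_1-\tfrac12|\big|\le|x_1-y_1|,$$
with strict inequality when $x_1$ and $y_1$ lie on opposite sides of $\frac12$.

For continuous boundaries with $K\ge2$, start from the graph $x_K=\frac12$, which has $W>0$. Add thin spikes that pass close to every point of the cube. This changes an arbitrarily small volume of labels and makes $W$ arbitrarily small.

We therefore ask for convergence to the Bayes explanation together with a uniform bound on revisions.

### 5.2 Assumptions

The revision bounds need no assumption on $\mathcal D$. The first condition below is used only for convergence, and the second only for fast risk bounds.

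**Determinacy.** Let $A^+$ and $A^-$ be the supports of the positive and negative parts of $\nu$. We call $\mathcal D$ *determinate* if both are nonempty and $A^+\cup A^-=\mathcal X$. This holds if $\mu$ has full support, $\eta\ne\frac12$ almost surely, and each label is optimal with positive probability. If $A^+\cup A^-\neq\mathcal X$, a Bayes classifier can be changed at will on an open set.

For determinate $\mathcal D$, let $h^*=\sigma$ on $A^\sigma\setminus A^{-\sigma}$, and let $h^*=\operatorname{sign}(2\eta-1)$ on $A^+\cap A^-$, with ties labelled $+1$. This is a Bayes classifier, and $S^\sigma(h^*)=A^\sigma$. Its boundary need not be a graph and may have positive volume.

**Low Noise Condition.** Tsybakov's condition with exponent $\alpha>0$ requires $\mu(|\eta-\frac12|\le t)\le C_0t^\alpha$ for all $t>0$. It implies [Tsybakov, 2004] that every classifier satisfies
$$\mu\big(h\ne\operatorname{sign}(2\eta-1)\big)\le C_1\,\mathcal E(h)^{\alpha/(1+\alpha)},\tag{1}$$
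where $C_1$ depends only on $C_0$ and $\alpha$.

### 5.3 Theoretical Results

The proofs are in the appendices. The first theorem is deterministic and applies to the outputs of any LA.

**Theorem 1 (Weak implies strong).**

(a) *For any nonconstant classifiers $h,h'$,*
$$\mathbb E_x|\mathcal C(h,x)-\mathcal C(h',x)|^2\le(K+1)\,\mathbb E_x\big|s_h(x)^2-s_{h'}(x)^2\big| .$$
*The constant $K+1$ is optimal for every $K$.*

(b) *For any sequence of classifiers and any $\lambda>0$,*
$$\mathbb E_xN_\lambda(x)\le\frac{2\pi(K+1)}{\lambda^2}\,\mathbb E_xV_2(x).$$

(c) *Fix $x_0\in\mathcal X$ and $\rho>0$. Let $Z$ be a standard Gaussian vector, and let $x'$ be $x_0+\rho Z$ reflected back into the cube. For any sequence chosen independently of $Z$,*
$$\mathbb E_ZN_\lambda(x')\le\frac{2\pi(K+1+2K/\rho)}{\lambda^2}\,\sup_xV_2(x).$$

For a population with density at most $b$, the bounds in (a) and (b) hold with the right sides multiplied by $b$.

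Part (c) covers every individual instance. It uses a Gaussian substitute, as in Xu and Wu's WRC-Test algorithm, but draws it once and keeps it. At all times $\mathcal C(h_t,x')$ is a boundary point within distance $s_{h_t}(x_0)+2\rho|Z|$ of $x_0$.

As an example, suppose that no update rejects a previously accepted instance, as when the threshold on an arbitrary score is lowered. Then $s^+$ and $s^-$ are monotone in time, so $V_2\le2K$. Hence $\mathbb E_xN_\lambda\le4\pi K(K+1)/\lambda^2$, however many updates occur.

**Theorem 2 (Every LA can be made compatible).** *Run Algorithm 1 on any LA $L$ with the fine schedule. For every $\mathcal D$, statements* (a) *and* (b) *hold together with probability at least $1-\delta$.*

(a) *Over the infinite sequence $(h_T)$,*
$$\sup_xV_1(x)\le4\sqrt K,\qquad \mathbb E_xN_\lambda(x)\le\frac{16\pi K(K+1)}{\lambda^2}\quad\text{for all }\lambda>0 .$$

(b) *For every $T\ge2$, let $n>T/8$ be the training size of the current stage. Then*
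$$R(h_T)\le R(L(D_n))+\sqrt{\varepsilon_T},\qquad \varepsilon_T=O_K\!\left(\frac{(\log T)^{2K}\log(T/\delta)}{T}\right).$$
*Under the low noise condition, also*
$$\mathcal E(h_T)\le2\,\mathcal E(L(D_n))+C\varepsilon_T^{(1+\alpha)/(2+\alpha)},$$
*where $C$ depends only on $C_0$ and $\alpha$.*

(c) *If $\mathcal D$ is determinate, then almost surely $s_{h_T}\to s_{h^*}$ uniformly, and $\mathcal C(h_T,x)\to\mathcal C(h^*,x)$ at every $x$ whose Bayes counterfactual is unique.*

*With the coarse schedule the same statements hold with*
$$\sup_xV_1\le\frac{51K^{3/2}}c,\qquad \mathbb E_xN_\lambda=O\!\left(\frac{K^3}{c\lambda^2}\right),\qquad \varepsilon_T=O\big(T^{c-1}\log(T/\delta)\big),$$
*where the implied constants are absolute.*

This gives a guarantee for the original robustness measures, with no condition on the shape of the boundary.

**Corollary 1.** *For the fine schedule and every $\mathcal D$, with probability at least $1-\delta$,*
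$$\sup_x\sum_T|\mathrm{WRC}_x(h_{T+1})-\mathrm{WRC}_x(h_T)|\le8\sqrt K\,I .$$
*If $\mathcal D$ is determinate, then almost surely $\mathrm{WRC}_x(h_T)\to\mathrm{WRC}_x(h^*)$ uniformly in $x$, and $\mathrm{SRC}_x(h_T)\to\mathrm{SRC}_x(h^*)$ for Lebesgue-almost every $x$.*

*Proof.* The change in $|s(x)-s(y)|$ is at most the sum of the absolute changes in $s(x)$ and $s(y)$. So the claims about WRC follow from Theorem 2(a) and (c). The claim about SRC follows from Theorem 2(c) by dominated convergence. ∎

For the lower bound, let $\mathcal H_\circ$ consist of the classifiers that are positive exactly on a nonempty finite union of disjoint open balls $B(y_i,r_i)$, with $r_i<\frac12$ and centres on the face $x_K=1$ of $\mathcal X$. Within $\mathcal X$, such a region equals $\{\prod_i(|x-y_i|^2-r_i^2)<0\}$. It is also the region strictly above the graph of a continuous function.

Call an LA *consistent on $\mathcal H_\circ$* if $\mathbb E_x|s_{h_T}-s_{h^*}|\to0$ in probability for each $h^*\in\mathcal H_\circ$, with uniform instances and noiseless labels. Its outputs may be arbitrary classifiers. Algorithm 1 has this property by Theorem 2(c).

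**Theorem 3 (Optimality).** *Let $K\ge3$, $0<\lambda<\frac12$ and $0<\delta<1$. For every LA consistent on $\mathcal H_\circ$ there is a target in $\mathcal H_\circ$ for which, with probability at least $1-\delta$,*
$$\mathbb E_xN_\lambda(x)\ge\frac{K^2}{700\,\lambda^2}\qquad\text{and}\qquad \mathbb E_xV_1(x)\ge c_0\sqrt K ,$$
*where $c_0>0$ is an absolute constant.*

In this range, Theorems 2 and 3 determine the worst-case price of eventually giving the right explanation. The strength varies by $\Theta(\sqrt K)$ in total, and the location makes $\Theta(K^2/\lambda^2)$ jumps of size $\lambda$ on average. Label noise and irregular boundaries increase neither order.

## 6 Conclusion

For Euclidean nearest counterfactuals on the cube, controlling the strength over time is enough to control the explanation itself on average. Any LA can be modified to exercise this control. The resulting number of revisions is optimal up to an absolute constant in the range of Theorem 3.

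**Open Problems.** Algorithm 1 is improper, and it would be useful to know which hypothesis classes admit a proper learner with the same guarantees. Its fine schedule has a risk overhead at least exponential in $K$. The coarse schedule removes that dependence but loses a factor $K/c$ in revisions and a factor $T^c$ in $\varepsilon_T$. We do not know whether this trade-off is necessary.

The algorithm updates only $O(\log T)$ times by time $T$, and Theorem 3 uses very long horizons, so the optimal count over short horizons remains open. Finally, our proof of Theorem 1 is specific to the Euclidean distance.

## Appendix A Proof of Theorem 1

Deleting constant classifiers does not increase $V_2$. By monotone convergence we may therefore assume that the sequence is finite and has no constant term.

### A.1 Reflection

Define $\Pi:\mathbb R^K\to\mathcal X$ by $\Pi(x)_i=\operatorname{dist}(x_i,2\mathbb Z)$. This map is 1-Lipschitz and sends each unit lattice cube isometrically onto $\mathcal X$. For a nonempty closed set $\Gamma\subset\mathcal X$, it follows that
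$$f(x):=\tfrac12\operatorname{dist}(x,\Pi^{-1}\Gamma)^2=\tfrac12\operatorname{dist}(\Pi x,\Gamma)^2 .$$

The function
$$u(x)=\tfrac12|x|^2-f(x)=\sup_{y\in\Pi^{-1}\Gamma}\big(\langle x,y\rangle-\tfrac12|y|^2\big)$$
is convex, and every nearest point to $x$ is a subgradient at $x$. So the nearest point is almost everywhere unique and equal to $\nabla u(x)$. Consequently
$$\nabla^2f\preceq \mathrm{Id}\ \text{ as distributions},\qquad|\nabla f|^2=2f\le K\ \text{ a.e.}\tag{2}$$
If $f,\tilde f$ come from $\Gamma(h),\Gamma(h')$, then almost everywhere
$$|\nabla f(x)-\nabla\tilde f(x)|=|\mathcal C(h,\Pi x)-\mathcal C(h',\Pi x)| .$$

Let $p$ be the density of $x_0+\rho Z$. Then $\int|\nabla p|\le\sqrt K/\rho$. As $\rho\to\infty$, the density of $x'=\Pi(x_0+\rho Z)$ tends uniformly to $1$. We prove weighted inequalities on $\mathbb R^K$ and obtain the uniform ones in this limit.

### A.2 Two classifiers

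Let $f_\wedge=\min(f,\tilde f)$. It comes from the union of the two boundaries, so it satisfies (2). Put $g=f-f_\wedge\ge0$. By (2),
$$|\nabla g|^2=|\nabla f|^2-|\nabla f_\wedge|^2-2\nabla g\cdot\nabla f_\wedge=2g-2\nabla g\cdot\nabla f_\wedge .\tag{3}$$
Since $pg\ge0$ and $\Delta f_\wedge\le K$,
$$-\int p\,\nabla g\cdot\nabla f_\wedge=-\int\nabla(pg)\cdot\nabla f_\wedge+\int g\,\nabla p\cdot\nabla f_\wedge\le K\int pg+\sqrt K\int g|\nabla p| .$$
Therefore
$$\int p|\nabla g|^2\le\int2g\,\big((K+1)p+\sqrt K|\nabla p|\big).$$

The same bound holds for $\tilde g=\tilde f-f_\wedge$. Almost everywhere $\nabla f_\wedge$ equals $\nabla f$ or $\nabla\tilde f$, so
$$|\nabla g|^2+|\nabla\tilde g|^2=|\nabla f-\nabla\tilde f|^2 .$$
Also $g+\tilde g=|f-\tilde f|$. Adding the two bounds and letting $\rho\to\infty$ proves the inequality in (a).

For sharpness, let $h$ be positive exactly on a finite grid. Let $h'$ be positive on that grid and at one further point $y$ near the centre of the cube. If the grid is fine enough, the Voronoi cell of $y$ lies in the interior of $\mathcal X$. Within $\mathcal X$, the nonzero Lipschitz function $g$ vanishes outside this cell, and $\nabla f_\wedge=x-y$ inside it. Integrating (3) by parts gives $\int_{\mathcal X}|\nabla g|^2=(K+1)\int_{\mathcal X}2g$, which is equality in (a).

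### A.3 A crossing inequality on the line

For a finite real sequence $(y_t)$ and $\kappa>0$, define the truncated variation
$$\mathrm{TV}_\kappa(y_t)=\max\sum_i\big(|y_{t_i'}-y_{t_i}|-\kappa\big)_+ ,$$
where the maximum is over $t_1<t_1'\le t_2<t_2'\le\cdots$.

**Lemma 1.** *Let $u_0,\dots,u_n$ be smooth functions on $\mathbb R$ with $\inf u_t''>0$, and suppose each $g_t=u_{t+1}-u_t$ is bounded. Let $w>0$ be smooth, with $w$ and $w'$ integrable. Then*
$$\int\mathrm{TV}_\kappa\big(u_t'(z)\big)\,w(z)\,dz\le\sum_t\int|g_t|\left(\frac{u_t''+u_{t+1}''}{\kappa}\,w+|w'|\right)dz .$$

*Proof.* Let $U(z,a)$ be the largest number of non-overlapping time intervals $[t,t']$ such that one of $u_t'(z),u_{t'}'(z)$ is below $a$ and the other is above $a+\kappa$. An increment of size $\Delta$ has this property for a set of $a$ of length $(\Delta-\kappa)_+$. Hence
$$\mathrm{TV}_\kappa(u_t'(z))\le\int U(z,a)\,da .$$

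Put $\Omega(z)=\int_{-\infty}^zw$ and
$$\xi_t(a)=\frac1\kappa\int_a^{a+\kappa}\Omega\big((u_t')^{-1}(b)\big)\,db .$$
If $u_t'(z)<a$, then $\Omega(z)<\xi_t(a)$. If $u_t'(z)>a+\kappa$, then $\Omega(z)>\xi_t(a)$. So each interval counted by $U(z,a)$ contains a step $i$ at which $\Omega(z)$ lies between $\xi_i(a)$ and $\xi_{i+1}(a)$. Integrating with respect to $d\Omega$ gives
$$\int U(z,a)\,w(z)\,dz\le\sum_t|\xi_{t+1}(a)-\xi_t(a)| .\tag{4}$$

Fix $t$ and write $g=g_t$. For $0\le\beta\le1$ put $u_{t+\beta}=u_t+\beta g$ and $z_\beta=(u_{t+\beta}')^{-1}$, and define $\xi_{t+\beta}$ as above. Implicit differentiation gives $\partial_\beta z_\beta=-g'(z_\beta)/u_{t+\beta}''(z_\beta)$. Substituting $b=u_{t+\beta}'(z)$, we obtain
$$\partial_\beta\xi_{t+\beta}(a)=-\frac1\kappa\int_{z_\beta(a)}^{z_\beta(a+\kappa)}wg'\,dz .$$
Integration by parts yields
$$\kappa\,|\partial_\beta\xi_{t+\beta}(a)|\le(w|g|)(z_\beta(a))+(w|g|)(z_\beta(a+\kappa))+\int_{z_\beta(a)}^{z_\beta(a+\kappa)}|w'g|\,dz .$$
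The integral of the right side over $a$ is $2\int w|g|\,u_{t+\beta}''+\kappa\int|w'g|$. Divide by $\kappa$, integrate over $\beta$, sum over $t$ and use (4). ∎

### A.4 Averaging over lines

Let $f_t,u_t$ come from $\Gamma(h_t)$. Put $e_t=2|f_{t+1}-f_t|$, so that $\sum_te_t=V_2\circ\Pi$.

Let $F_t=(1-\epsilon)f_t*\psi_\epsilon$, where $\psi_\epsilon$ is a standard mollifier, and put $U_t=\frac12|x|^2-F_t$. The function $F_t$ is smooth and periodic, $|\nabla F_t|\le\sqrt K$, and $\nabla^2U_t\succeq\epsilon\,\mathrm{Id}$. As $\epsilon\to0$, we have $F_t\to f_t$ uniformly and $\nabla F_t\to\nabla f_t$ almost everywhere. Write $G_t=F_t-F_{t+1}$.

Apply Lemma 1 to the restrictions of $U_t$ and $p$ to each line with direction $\theta$. Integrate over the parallel lines, and then average over $\theta$ uniform on the unit sphere. Since $\mathbb E_\theta\,\partial_\theta^2=\Delta/K$ and $\mathbb E_\theta|\partial_\theta p|\le|\nabla p|/\sqrt K$,
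$$\mathbb E_\theta\int p\,\mathrm{TV}_\kappa(\partial_\theta U_t)\le\sum_t\left[\frac1{K\kappa}\int p|G_t|\,\Delta(U_t+U_{t+1})+\frac1{\sqrt K}\int|G_t||\nabla p|\right].\tag{5}$$

After integration by parts, the first integral on the right equals
$$2K\int p|G_t|+\int p\,\operatorname{sign}(G_t)\big(|\nabla F_t|^2-|\nabla F_{t+1}|^2\big)+\int|G_t|\,\nabla p\cdot\nabla(F_t+F_{t+1}).$$
By (2), $|\nabla F_t|^2-|\nabla F_{t+1}|^2\to2(f_t-f_{t+1})$ almost everywhere. So the middle integrand tends to $pe_t$ almost everywhere, including where $f_t=f_{t+1}$. By dominated convergence, the limit of the displayed expression is at most
$$(K+1)\int pe_t+\sqrt K\int e_t|\nabla p| .$$
The left side of (5) also converges, with $u_t$ in place of $U_t$, because $\mathrm{TV}_\kappa$ is a continuous function of finitely many bounded differences.

We may assume $\lambda\le\sqrt K$, since otherwise $N_\lambda=0$. Choose $\kappa=\lambda/\sqrt{2\pi K}$. We have
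$$\mathbb E|\theta_1|=\mathbb E|Z_1|/\mathbb E|Z|\ge\sqrt{2/(\pi K)} .$$
Thus every vector $v$ with $|v|\ge\lambda$ satisfies $\mathbb E_\theta(|\langle\theta,v\rangle|-\kappa)_+\ge\kappa$. Applying this to the jumps in Definition 2 gives
$$\kappa\,N_\lambda(\Pi x)\le\mathbb E_\theta\mathrm{TV}_\kappa(\partial_\theta u_t(x))\quad\text{for almost every }x .$$

Insert this in the limit of (5). Since $1/(K\kappa^2)=2\pi/\lambda^2$ and $\kappa\le2$,
$$\int p\,(N_\lambda\circ\Pi)\le\frac{2\pi}{\lambda^2}\int(V_2\circ\Pi)\,\big((K+1)p+2\sqrt K|\nabla p|\big).$$
This proves (c). Letting $\rho\to\infty$ proves (b). ∎

## Appendix B Proof of Theorem 2

Put $\Lambda=\sum_jd_j$. For $T$ in stage $j$, put $\varepsilon_T=1.21\,\tau_j^2\,2^{q_j}$.

For the fine schedule,
$$\Lambda\le2\sqrt K\sum_{j\ge0}(j+32K)^{-2}\le\sqrt K/12,\qquad 2^{q_j}\le2(j+32K)^{2K}.$$
For the coarse schedule,
$$\Lambda\le\frac{4\sqrt K}{1-2^{-2c/K}}\le\frac{4K^{3/2}}c,\qquad 2^{q_j}\le T^c .$$
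These give the stated orders of $\varepsilon_T$. In both cases $\varepsilon_T\to0$.

### B.1 The marks

Let $E_j$ be the event that, for every test set $B$ of stage $j$, both $|\hat\mu(B)-\mu(B)|$ and $|\hat\nu(B)-\nu(B)|$ are at most
$$2\sqrt{\mu(B)v_j/n_j}+2v_j/n_j .$$
The test sets are independent of the examples used to test them. Bernstein's inequality and a union bound give
$$\Pr(E_j^c)\le4(2j+3)\,2^{q_0+j}e^{-v_j}.$$
These probabilities sum to at most $\delta$. Let $E=\bigcap_jE_j$.

**Lemma 2.** *On $E_j$, every $\sigma$-witness $B$ satisfies $\sigma\nu(B)>0.9\,\tau_j\sqrt{\mu(B)}$. Every test set that is not a $\sigma$-witness satisfies $\sigma\nu(B)\le1.1\,\tau_j\sqrt{\mu(B)}$.*

*Proof.* Suppose $\mu(B)<\tau_j^2/4$. Then $\hat\mu(B)<\tau_j^2$. Since $|\hat\nu(B)|\le\hat\mu(B)$, the set is not a witness. Moreover $|\nu(B)|\le\mu(B)\le\tau_j\sqrt{\mu(B)}$.

Otherwise both errors are at most $0.021\,\tau_j\sqrt{\mu(B)}\le0.042\,\mu(B)$. Then $\sqrt{\hat\mu(B)/\mu(B)}\in[0.97,1.03]$, and both claims follow. ∎

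We use three properties. The first two hold for all data, and the third holds on $E$.

- **(P1)** Every box marked $\sigma$ at stage $j$ contains a point where $\hat h_j=\sigma$.
- **(P2)** If $k_j\ge0$ and $\hat h_j$ or $\ell_j$ takes the value $\sigma$ in a box of $\mathcal P_{k_j}$, then that box meets $M_j^\sigma$.
- **(P3)** Every box marked $\sigma$ at stage $j$ contains a box marked $\sigma$ at stage $j+1$. In particular, $k_j$ is nondecreasing.

A box with one mark has that mark as its default. A box with both marks carries both labels after Step 6, because witnesses are nonempty and no set is a witness for both signs. This proves (P1), and also (P2) for values taken on marked boxes.

For an unmarked box, the reference box contains some mark. Step 4 selects a label that is marked there, which completes (P2).

For (P3), a $\sigma$-witness $B$ splits into at most two test sets of stage $j+1$. If neither is a $\sigma$-witness, Lemma 2 and the Cauchy–Schwarz inequality give $\sigma\nu(B)\le1.1\sqrt2\,\tau_{j+1}\sqrt{\mu(B)}$. Since $\tau_{j+1}/\tau_j\le\sqrt{1.3}/2$, this is at most $0.9\,\tau_j\sqrt{\mu(B)}$, contradicting Lemma 2.

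### B.2 Revisions

Work on $E$ and fix $\sigma$. Put $b_j=d_{k_{j+1}}$ if $k_{j+1}>k_j$, and $b_j=0$ otherwise. Since $k_j$ is nondecreasing, $\sum_jb_j\le\Lambda$.

**Lemma 3.** *If $\hat h_j(y)=-\sigma$ and $\hat h_{j+1}(y)=\sigma$, then some point of $M_{j+1}^\sigma$ lies within $d_j+b_j$ of $y$.*

*Proof.* Let $Q'\subset Q$ be the boxes of $\mathcal P_{j+1}$ and $\mathcal P_j$ containing $y$. If $Q'$ is marked, it has the mark $\sigma$ and we are done. Otherwise $\ell_{j+1}(Q')=\sigma$, and there are two cases.

If $\ell_j(Q)=\sigma$, then $\hat h_j(y)\ne\ell_j(Q)$. So $Q$ has both marks, and (P3) applies.

If $\ell_j(Q)=-\sigma$, the default was reversed. Then the box of $\mathcal P_{k_{j+1}}$ containing $y$ misses $M_{j+1}^{-\sigma}$. If $k_{j+1}=k_j$, this contradicts (P2) at stage $j$ together with (P3). Hence $k_{j+1}>k_j$, and (P2) at stage $j+1$ gives a point of $M_{j+1}^\sigma$ within $b_j$ of $y$. ∎

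Fix $x$, and write $a_j=s^\sigma_{\hat h_j}(x)$ and $m_j=\operatorname{dist}(x,M_j^\sigma)$. Properties (P1) and (P3) give
$$a_j\le m_j+d_j,\qquad m_{j+1}\le m_j+d_j .$$
These also hold when $M_j^\sigma$ is empty, by our convention.

If $a_{j+1}<a_j$, the distance $a_{j+1}$ is approached by points to which Lemma 3 applies. Then $m_{j+1}\le a_{j+1}+d_j+b_j$. In every case, therefore,
$$(a_j-a_{j+1})_+\le m_j-m_{j+1}+2d_j+b_j .$$
Summing, and using $a_J\le m_J+d_J$,
$$\sum_{j<J}|a_{j+1}-a_j|=2\sum_{j<J}(a_j-a_{j+1})_++a_J-a_0\le2\sqrt K-a_0+6\Lambda .$$

Since $\tau_0>1$, stage $0$ has no marks and $\hat h_0\equiv-1$. Thus $a_0=\sqrt K$ for $\sigma=1$. Adding the bounds for the two labels gives
$$V_1(x)\le3\sqrt K+12\Lambda .$$
Together with $V_2\le2\sqrt KV_1$ and Theorem 1(b), this proves (a) for both schedules.

### B.3 Risk

On $E_j$, each relabelling in Step 6 lowers the risk, by Lemma 2. It is therefore enough to bound the risk of $\bar h_j$.

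The set $\{\bar h_j\ne g_j\}$ is a disjoint union of at most $2^{q_j}$ test sets $Q\cap\{g_j=\sigma\}$. In each of them, $Q$ lacks the mark $\sigma$. Lemma 2 and the Cauchy–Schwarz inequality give
$$R(\bar h_j)-R(g_j)\le\sqrt{\varepsilon_T\,\mu(\bar h_j\ne g_j)} .\tag{6}$$
This proves the first bound in (b).

For the second bound we may assume $\mathcal E(\bar h_j)\ge2\mathcal E(g_j)$. Then (1) and (6) give
$$\tfrac14\,\mathcal E(\bar h_j)^2\le2C_1\varepsilon_T\,\mathcal E(\bar h_j)^{\alpha/(1+\alpha)} .$$
Hence $\mathcal E(\bar h_j)\le(8C_1\varepsilon_T)^{(1+\alpha)/(2+\alpha)}$.

### B.4 Convergence

By the Borel–Cantelli lemma, almost surely $E_j$ holds for all large $j$. Fix such an outcome. We claim that every relatively open set $O$ meeting $A^\sigma$ contains a box marked $\sigma$ at all large stages.

Some box $Q_0\subset O$ of some $\mathcal P_k$ has $\sigma\nu(Q_0)>0$. Otherwise $\sigma\nu\le0$ on every open subset of $O$, since these are countable disjoint unions of boxes. By regularity the same would hold on every Borel subset of $O$, and $O$ would miss $A^\sigma$.

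Suppose $j\ge k$, $E_j$ holds, and no box of $\mathcal P_j$ inside $Q_0$ is marked $\sigma$. Summing the second bound of Lemma 2 over these boxes gives $\sigma\nu(Q_0)\le\sqrt{\varepsilon_T}$. This fails for large $j$, which proves the claim.

Now let $\mathcal D$ be determinate. The claim applies to the interior of every box, so $k_j\to\infty$. By Lemma 2, at all large stages every box marked $\sigma$ meets $A^\sigma$. By (P2), $S^\sigma(\hat h_j)$ then lies within $d_{k_j}$ of $A^\sigma$. Conversely, the claim, (P1) and compactness give
$$\sup_{y\in A^\sigma}\operatorname{dist}\big(y,S^\sigma(\hat h_j)\big)\to0 .$$

So $S^\sigma(h_T)\to A^\sigma$ in Hausdorff distance for both labels, and $s_{h_T}\to s_{h^*}$ uniformly. Every limit point of $\mathcal C(h_T,x)$ lies in $A^+\cap A^-=\Gamma(h^*)$, at distance $s_{h^*}(x)$ from $x$. It is therefore a Bayes counterfactual, which proves (c). ∎

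## Appendix C Proof of Theorem 3

We first construct growing finite sets whose nearest points jump often. We then force the learner to follow them.

### C.1 The sets

Write $x=(z,w,x_K)$ with $z\in[0,1]^k$ and $w\in[0,1]^l$, where $k=\lfloor(K-1)/2\rfloor$ and $l=K-1-k$. Let $m=\lceil1/\lambda\rceil-1\ge2$. Then
$$kl\ge K^2/9,\qquad 1/m>\lambda,\qquad m(m-1)\ge\tfrac29(m+1)^2\ge\frac2{9\lambda^2}.$$

Divide $[0,1]^k$ into cubes of side $1/m$ and colour them as a checkerboard. Let $n$ be a large integer. For a cube centre $\zeta$ and $0\le i\le n$, put
$$y(\zeta,i)=\Big(\zeta,\ \tfrac{i}{4n}\mathbf 1,\ 1\Big).$$
Let $G_0$ consist of all the points $y(\zeta,0)$. For $i=1,\dots,n$, form $G_{2i-1}$ by adding the points $y(\zeta,i)$ with $\zeta$ black. Form $G_{2i}$ by then adding those with $\zeta$ white. Let $P_t$ be the nearest-point map of $G_t$.

Consider an instance whose $w$-coordinates have mean at least $\frac12$. Such instances have probability $\frac12$. For them, $|w-\frac i{4n}\mathbf 1|^2$ decreases by at least $l/(8n)$ each time $i$ increases by one. Hence $P_{2i}(x)=y(\zeta,i)$, where $\zeta$ is the centre of the cube containing $z$.

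Suppose also that $z$ lies in a white cube, at distance less than $a=ml/(16n)$ from a facet shared with a black cube of centre $\zeta'$. Then
$$|z-\zeta'|^2-|z-\zeta|^2<2a/m=l/(8n).$$
So $y(\zeta',i)$ is closer to $x$ than every white point of $G_{2i-1}$. The nearest point therefore changes colour at each of the $2n$ steps, and moves by at least $1/m$ each time.

There are $k(m-1)$ interior grid hyperplanes. Each has unit area and is bordered almost everywhere by exactly one white cube. As $n\to\infty$, the volume of the relevant $z$ is thus $(1+o(1))\,k(m-1)a$. The expected number of steps of length at least $1/m$ is at least
$$(1+o(1))\cdot\tfrac12\cdot2n\cdot k(m-1)a=(1+o(1))\frac{kl\,m(m-1)}{16}\ge(1+o(1))\frac{K^2}{648\lambda^2}.$$
Fix $n$ so that this expectation exceeds $K^2/(660\lambda^2)$.

Since $1/m>\lambda$, Chebyshev's inequality shows that any maps $\tilde P_0,\dots,\tilde P_{2n}$ close enough in $L^2$ to $P_0,\dots,P_{2n}$ make at least $K^2/(700\lambda^2)$ steps of length at least $\lambda$ on average. Apply Theorem 1(a) to the classifier that is positive exactly on $G_t$. We obtain $\gamma>0$ such that any classifiers $\tilde h_0,\dots,\tilde h_{2n}$ with
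$$\mathbb E_x\big|s_{\tilde h_t}(x)-\operatorname{dist}(x,G_t)\big|\le2\gamma\qquad(0\le t\le2n)\tag{7}$$
are nonconstant and satisfy $\mathbb E_xN_\lambda\ge K^2/(700\lambda^2)$.

### C.2 The target

Put $\delta'=\delta/(4n+2)$ and $G_{-1}=\emptyset$. We choose radii $r_0\ge r_1\ge\cdots$ and times $T_0<T_1<\cdots$ alternately. Take $r_0$ smaller than $\gamma$, than $\frac12$, and than half the minimum distance between points of $G_{2n}$.

Given $r_0,\dots,r_t$, let $h^{(t)}\in\mathcal H_\circ$ be positive on the balls of radius $r_i$ around the points of $G_i\setminus G_{i-1}$, for $i\le t$. Its boundary is within Hausdorff distance $r_0$ of $G_t$. Hence $|s_{h^{(t)}}-\operatorname{dist}(\cdot,G_t)|\le\gamma$.

By consistency, there is $T_t$, larger than the earlier times, such that under the target $h^{(t)}$,
$$\Pr\big(\mathbb E_x|s_{h_{T_t}}-s_{h^{(t)}}|>\gamma\big)\le\delta' .$$
If $t<2n$, choose $r_{t+1}\le r_t$ so small that $|G_{2n}|$ balls of this radius have total volume at most $\delta'/T_t$.

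Let the true target be $h^*=h^{(2n)}$. For each $t$, it labels the first $T_t$ instances exactly as $h^{(t)}$ does, except with probability $\delta'$. By a union bound, the outputs $\tilde h_t=h_{T_t}$ satisfy (7) with probability at least $1-\delta$. This proves the bound on $N_\lambda$.

On the same event, Theorem 1(b) gives
$$\mathbb E_xV_1\ge\frac{\mathbb E_xV_2}{2\sqrt K}\ge\frac{K^{3/2}}{2800\,\pi\,(K+1)},$$
which is at least an absolute constant times $\sqrt K$. ∎
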